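\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{note}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Is}{\mathsf{I}}

\begin{document}
\title{Linear Coded Gradient Aggregation Without Feedback:\\ A Logarithmic Tradeoff Under Independent Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded gradient aggregation, $n_e$ edge nodes send coded gradients over straggling links to $n_h$ helper nodes, which combine them so that a master can recover their sum. Existing aggregation schemes rely on feedback: a helper acts on knowledge of the links that failed at other helpers. This paper studies the tradeoff between the edge cost $C_{EH}$ and the helper cost $C_{HM}$ when there is no feedback. Suppose that links deliver independently with probability $\beta$ and that the failure probability must vanish. With enough helpers, a simple scheme approaches $(C_{EH},C_{HM})=(\beta^{-m},n_e/m)$ for every integer $m\ge1$. The main result is that every linear scheme satisfies
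\[
C_{HM}\ \ge\ (1-o(1))\Big(1-\frac1{C_{EH}}\Big)\frac{n_e\log(1/\beta)}{\log C_{EH}}
\]
at any fixed edge cost, whatever the field, the number of helpers and the gradient length. Hence the least edge cost at which a linear scheme reduces the helper cost $m$-fold is asymptotic to $\beta^{-m}$ as $m\to\infty$. Together with a second bound, this determines the whole linear tradeoff within a factor $10/3$. In the original model, with at most $s$ straggling links per edge node, every linear scheme without feedback has $C_{HM}\ge sn_e/((n_h-s+1)(C_{EH}-1))$, whereas feedback keeps $C_{HM}$ bounded in $n_e$. Under independent stragglers and at the minimum edge cost, even nonlinear schemes cannot asymptotically improve on plain forwarding. The main tool is an extension of a classical inequality for increasing events to increasing families of subspaces.
\end{abstract}

\section{Introduction}

When a model is trained on data that stays at edge devices, the central server needs only the sum of the local gradients. Helper nodes placed near the devices can exploit this by adding up what they receive before passing it on. The difficulty is that links from devices to helpers straggle, so that each helper hears a different set of devices. Unlike in gradient coding \cite{Tandon}, the data cannot be replicated in advance, and the redundancy has to come from a code applied by each device.

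Prakash, Reisizadeh, Pedarsani and Avestimehr \cite{Prakash} formulated this problem and gave schemes based on repetition codes and maximum-distance-separable (MDS) codes. Sasidharan and Thomas \cite{ST} used pyramid codes to trade communication at the edge nodes against communication at the helpers. Krishnan, Thomas and Sasidharan \cite{KTS} improved the tradeoff with layered MDS codes. Secure versions appear in \cite{Liang,Lu}.

In all these works, what a helper sends depends on failures that it cannot observe. In \cite{ST}, for example, the helpers first report their failed links, and the master then tells each of them what to add. This step does not appear in the communication costs. It does, however, add a round trip to every iteration, during which each helper must store all the symbols it has received.

We ask how much aggregation is possible without this step. For linear schemes the answer changes in kind. With feedback, the helper cost can be bounded independently of the number of edge nodes. Without it, the cost at a fixed edge cost is proportional to that number, and under independent stragglers the constant of proportionality falls only as the inverse logarithm of the edge cost. To our knowledge, these are the first lower bounds on the helper cost in this problem that grow with the number of edge nodes.

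\section{Aggregation Without Feedback: Preliminaries}

\subsection{System Model}

We follow the notation of \cite{ST} and write $[n]=\{1,\ldots,n\}$. Edge node $E_i$, $i\in[n_e]$, holds a gradient $\underline g_i\in\F^p$, where $\F$ is any field. The master wants $\underline g_D=\sum_i\underline g_i$. Node $E_i$ sends to helper $H_j$, $j\in[n_h]$, a message $\underline c_{i,j}\in\F^{b_{ij}}$ that is a function of $\underline g_i$. These functions form its client code. They may differ from one edge node to another, and they do not depend on the link failures.

Let $A_j\subseteq[n_e]$ be the set of edge nodes whose messages reach $H_j$. The erasure matrix has a $1$ in position $(i,j)$ if $i\notin A_j$.

\begin{defn}
In a \emph{scheme without feedback}, $H_j$ sends to the master a message $\underline v_j\in\F^{\ell_j(A_j)}$ that is a function of $A_j$ and $(\underline c_{i,j})_{i\in A_j}$ alone. The scheme is \emph{linear} if the client codes are linear and, for each $j$ and $A_j$, the message $\underline v_j$ is linear in the received symbols.
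\end{defn}

As in \cite{ST}, the master learns the erasure matrix free of charge and may use it to decode. The costs are
\[
C_{EH}=\frac1{n_ep}\sum_{i,j}b_{ij},\qquad C_{HM}=\frac1p\sum_j\E[\ell_j(A_j)].
\]
A linear scheme \emph{succeeds} on an erasure matrix if $\underline v_1,\ldots,\underline v_{n_h}$ determine $\underline g_D$. We consider two straggler models.
\begin{itemize}
\item \emph{Independent model.} Each link delivers with probability $\beta\in(0,1)$ and straggles with probability $\alpha=1-\beta$, independently of the others. The failure probability of the scheme is denoted by $\epsilon$, and we assume $\epsilon<1$.
\item \emph{Bounded model} \cite{Prakash,ST}. Here $s\in[n_h-1]$, and the scheme must succeed whenever each edge node has \emph{at most} $s$ straggling links. The expectation in $C_{HM}$ is over the uniform distribution on the set $\Omega(s)$ of matrices with exactly $s$ ones in each row.
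\end{itemize}
The independent model is the probabilistic counterpart of the scaling $s=\alpha n_h$ considered in \cite{ST}.

\subsection{Schemes That Use Feedback}

In the bounded model, aligned repetition coding \cite{Prakash} has $C_{EH}=s+1$ and $C_{HM}\le s+1$. Aligned MDS coding (AMC) \cite{Prakash} has the minimum edge cost $n_h/(n_h-s)$, and adds the symbols of edge nodes whose erasure patterns agree. The pyramid scheme \cite{ST} needs only partial agreement. The layered scheme \cite{KTS} has $C_{EH}=(\nu+s)/\nu$ and $C_{HM}\le\binom{\nu+s}{s}$ for each $\nu\in[n_h-s]$.

There is also a simple benchmark for both models. If every gradient can be decoded from its delivered symbols, then $\underline g_i=\sum_{j:i\in A_j}D_{ij}\underline c_{i,j}$ for matrices $D_{ij}$ that depend on the erasure matrix. With feedback, $H_j$ can send $\sum_{i\in A_j}D_{ij}\underline c_{i,j}$, and so $C_{HM}\le n_h$.

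\subsection{Our Contributions}

Section~\ref{sec:scheme} gives a scheme without feedback, which applies the additions of AMC to groups fixed in advance. The scheme is elementary, and the main work lies in showing that it is close to optimal.
\begin{enumerate}
\item For linear schemes in the independent model, we prove the logarithmic lower bound stated in the abstract (Theorem~\ref{thm:main}). The factor $1-1/C_{EH}$ can be dropped if the master recovers a fixed set of linear combinations (Theorem~\ref{thm:fixed}).
\item For linear schemes in both models, we prove a lower bound proportional to $n_e/(C_{EH}-1)$ (Theorem~\ref{thm:second}).
\item In the independent model, these bounds give the asymptotic linear tradeoff within a factor $10/3$ everywhere. They give its exact value at the minimum edge cost and its exact leading term at large edge cost (Theorem~\ref{thm:tradeoff}).
\item For nonlinear schemes over finite fields in the independent model, we prove a lower bound proportional to $n_e$ when the edge cost is near its minimum (Theorem~\ref{thm:nonlinear}).
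\end{enumerate}
We do not determine the exact linear tradeoff at intermediate edge costs, or the nonlinear tradeoff at large edge costs.

The proofs borrow three ideas. The first is the area theorem for erasure channels \cite{AKB}. The second is the Harder--Narasimhan filtration of a system of subspaces \cite{FW,BdS}, which was applied to codes in \cite{Ran}. The third is the inequality $\Pr_{u^\kappa}(\mathcal A)\le\Pr_u(\mathcal A)^\kappa$ for increasing events $\mathcal A$ and $\kappa\ge1$ \cite[Thm.~2.38]{Grimmett}. Appendix~\ref{app} extends it from events to subspaces, and this is what makes our main bound independent of $p$ and $\F$.

\section{An Example Scheme Based on Fixed Groups}

Let $(n_e,n_h,s)=(4,6,1)$, and let every edge node use the same $[6,4]$ MDS code, so that $C_{EH}=1.5$. Fix the groups $\{E_1,E_2\}$ and $\{E_3,E_4\}$. A helper sends the sum of a group's symbols if it hears both members, and otherwise sends nothing for that group. Suppose the erasure matrix is
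\[
\begin{bmatrix}1&0&0&0&0&0\\0&1&0&0&0&0\\0&0&0&0&0&1\\0&0&0&0&0&1\end{bmatrix}.
\]
Then $H_3,\ldots,H_6$ send $\underline c_{1,j}+\underline c_{2,j}$, and $H_1,\ldots,H_5$ send $\underline c_{3,j}+\underline c_{4,j}$. The master decodes $\underline g_1+\underline g_2$ and $\underline g_3+\underline g_4$. This works for every admissible matrix, since a group loses at most two helpers. On average $C_{HM}=2\cdot(5/6)^2\cdot1.5\approx2.08$, while recovering the four gradients separately costs at least $4$.

A larger group saves more at the helpers, but it is heard in full by fewer of them, so the client code must have a lower rate. We shall see that no linear scheme avoids this effect.

\section{The Fixed-Group Scheme\label{sec:scheme}}

\subsection{The Client Code and the Aggregation Strategy}

Let $m$ divide $n_e$, let $k\le n_h$ divide $p$, and let $|\F|\ge n_h$. Each edge node splits its gradient into $k$ parts and encodes them with a common $[n_h,k]$ Reed--Solomon code. Partition $[n_e]$ into groups of size $m$. For every group $\Gamma\subseteq A_j$, helper $H_j$ sends $\sum_{i\in\Gamma}\underline c_{i,j}$. The case $m=1$ is plain forwarding.

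\subsection{Calculation of $C_{EH}$ and $C_{HM}$}

\begin{thm}\label{thm:scheme}
(a) In the independent model, let $0<\eta<1$ and $k=\lceil(1-\eta)\beta^mn_h\rceil$. Then
\[
C_{EH}\le\frac{\beta^{-m}}{1-\eta},\qquad C_{HM}\le\frac{n_e}{(1-\eta)m},
\]
and the master recovers all group sums except with probability at most $(n_e/m)\exp(-\eta^2\beta^mn_h/2)$.

(b) In the bounded model, let $ms<n_h$ and $k=n_h-ms$. The scheme always succeeds, with
\[
C_{EH}=\frac{n_h}{n_h-ms},\qquad C_{HM}=\frac{n_e}m\Big(1-\frac s{n_h}\Big)^mC_{EH}.
\]
\end{thm}

\begin{IEEEproof}
We have $C_{EH}=n_h/k$. The messages for a group are symbols of the codeword of the group sum, and any $k$ of them determine that sum. In (a), each helper hears a given group with probability $\beta^m$, independently of the other helpers. Thus $C_{HM}=(n_e/m)\beta^mn_h/k$, and the failure estimate follows from the Chernoff and union bounds. In (b), a group loses at most $ms$ helpers, and each helper hears it with probability $(1-s/n_h)^m$.
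\end{IEEEproof}

\section{Lower Bounds for Linear Schemes\label{sec:linear}}

Throughout this section the scheme is linear and has no feedback, and $C>1$ is any number with $C_{EH}\le C$.

\subsection{A Description by Subspaces}

Let $V$ be the space of linear forms on $\F^p$, and let $\cV=V^{n_e}$ be the space of linear forms in all the gradients. Let $U_{ij}\subseteq V$ be spanned by the coordinates of $\underline c_{i,j}$, so that $\dim U_{ij}\le b_{ij}$, and put $\cU_j=\bigoplus_iU_{ij}$. Let $\cY_j\subseteq\cU_j$ be spanned by the coordinates of $\underline v_j$. The coordinates of $\underline g_D$ span the diagonal $\Delta=\{(\xi,\ldots,\xi):\xi\in V\}$. The scheme succeeds exactly when $\Delta\subseteq\sum_j\cY_j$. Define
\[
\cZ=\Delta+\sum_j\cY_j,\qquad \cZ_j=\cU_j\cap\Big(\Delta+\sum_{l\ne j}\cY_l\Big)\subseteq\cZ .
\]
The absence of feedback means that \emph{$\cZ_j$ does not depend on $A_j$}. Taking $\epsilon=0$ in the bounded model, we also have
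\begin{equation}\label{eq:cost}
\E\dim\cZ\le p\,(C_{HM}+\epsilon).
\end{equation}

For a subspace $Z\subseteq\cV$ and a set $B\subseteq[n_e]$, let $Z[B]$ consist of the vectors of $Z$ whose components outside $B$ vanish. Let $T_i(Z,B)\subseteq V$ be the space of $i$-th components of $Z[B\cup\{i\}]$. It is increasing in $Z$ and in $B$, it does not depend on whether $i\in B$, and
\begin{equation}\label{eq:increment}
\dim T_i(Z,B)=\dim Z[B\cup\{i\}]-\dim Z[B\setminus\{i\}].
\end{equation}
Let $B_u$ be a random set that contains each element independently with probability $u$, independently of everything else. By \eqref{eq:increment}, the derivative of $\E\dim Z[B_u]$ is $\sum_i\E\dim T_i(Z,B_u)$. This gives the area identity
\begin{equation}\label{eq:area}
\dim Z-\E\dim Z[B_v]=\int_v^1\sum_i\E\dim T_i(Z,B_u)\,du .
\end{equation}

\begin{lem}\label{lem:cover}
If the scheme succeeds, then $\Delta\subseteq\sum_j\cZ_j[A_j]$. In particular, $V=\sum_{j:\,i\in A_j}T_i(\cZ_j,A_j)$ for every $i$.
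\end{lem}

\begin{IEEEproof}
Write $y\in\Delta$ as $\sum_jy_j$ with $y_j\in\cY_j$. Then $y_j=y-\sum_{l\ne j}y_l$ lies in $\cZ_j$, and it vanishes outside $A_j$. The second statement follows by taking $i$-th components.
\end{IEEEproof}

\subsection{A Filtration by Slopes}

We recall the Harder--Narasimhan construction, with proof, in the form that we need. Let $W$ be a finite-dimensional space. For subspaces $F\subseteq W$, let $h(F)$ be a finite nonnegative combination of functions $\dim(S\cap F)$, where each $S$ is a fixed subspace. Then $h$ is increasing, $h(0)=0$, and
\begin{equation}\label{eq:super}
h(F+F')+h(F\cap F')\ge h(F)+h(F').
\end{equation}
Put $F_0=0$. If $F_{a-1}\ne W$, let $\sigma_a$ be the maximum of $(h(F)-h(F_{a-1}))/\dim(F/F_{a-1})$ over $F\supsetneq F_{a-1}$, and let $F_a$ be a maximizer of largest dimension. This gives a chain $0=F_0\subset\cdots\subset F_r=W$. Its \emph{slopes} satisfy $\sigma_1>\cdots>\sigma_r\ge0$, since $\sigma_{a+1}\ge\sigma_a$ would contradict the choice of $F_a$. The \emph{multiplicity} of $\sigma_a$ is $d_a=\dim(F_a/F_{a-1})$.

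For a subspace $Z\subseteq W$, put $z_a=\dim(Z\cap F_a)-\dim(Z\cap F_{a-1})\le d_a$. By \eqref{eq:super},
\[
h(Z\cap F_a)-h(Z\cap F_{a-1})\le h((Z\cap F_a)+F_{a-1})-h(F_{a-1})\le\sigma_az_a .
\]
Summing over $a$ gives
\begin{equation}\label{eq:HN}
h(Z)\le\sum_a\sigma_az_a,
\end{equation}
with equality for the members of the chain.

For $x\ge0$, let $F(x)$ be the last $F_a$ with $\sigma_a>x$, or $0$ if there is none. By \eqref{eq:HN}, $h(Z)-x\dim Z\le\sum_a(\sigma_a-x)z_a$. Hence $F(x)$ maximizes $h(Z)-x\dim Z$, and every maximizer has $z_a=d_a$ whenever $\sigma_a>x$. In other words, \emph{every maximizer contains $F(x)$}.

An \emph{increasing family} $T$ assigns a subspace $T(B)\subseteq W$ to each $B\subseteq[n_e]$, with $T(B)\subseteq T(B')$ whenever $B\subseteq B'$. Fix $u\in(\beta,1)$, and define $\kappa>1$ by $u^\kappa=\beta$. Apply the construction to $h_T(F)=\E\dim(T(B_u)\cap F)$. Write $F_T(x)$ for the resulting filtration, and $M(T)$ for the multiset of slopes. These slopes lie in $[0,1]$.

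\begin{lem}\label{lem:filt}
Let $T$ and $T'$ be increasing families, and let $x\ge0$.
\begin{enumerate}
\item[(a)] $\E\dim T(B_u)=\sum_{\mu\in M(T)}\mu=\int_0^\infty\dim F_T(y)\,dy$. The number of nonzero members of $M(T)$ is $\dim T([n_e])$.
\item[(b)] If $T'(B)\subseteq T(B)$ for all $B$, then $F_{T'}(x)\subseteq F_T(x)$.
\item[(c)] $\displaystyle\E\dim\frac{T(B_\beta)+F_T(x)}{F_T(x)}\le\sum_{\mu\in M(T),\ \mu\le x}\mu^\kappa$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) All three quantities equal $h_T(W)$. The number of nonzero slopes is $\dim F_T(0)$. The space $F_T(0)$ is the smallest maximizer of $h_T$, which is $T([n_e])$.

(b) Put $F=F_T(x)$ and $F'=F_{T'}(x)$. For every $B$, the image of $T'(B)\cap F'$ in $F'/(F\cap F')$ lies in the image of $T(B)\cap F'$. Together with \eqref{eq:super}, this gives
\[
h_T(F+F')-h_T(F)\ge h_T(F')-h_T(F\cap F')\ge h_{T'}(F')-h_{T'}(F\cap F').
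\]
Suppose $F'\not\subseteq F$. As $F'$ is the smallest maximizer for $T'$, the right side exceeds $x\dim(F'/(F\cap F'))=x\dim((F+F')/F)$. Then $F$ is not a maximizer for $T$, a contradiction.

(c) Consider the increasing family $T^{(a)}(B)=((T(B)\cap F_a)+F_{a-1})/F_{a-1}$ in $F_a/F_{a-1}$. For $F_{a-1}\subseteq F\subseteq F_a$,
\[
\E\dim\big(T^{(a)}(B_u)\cap(F/F_{a-1})\big)=h_T(F)-h_T(F_{a-1})\le\sigma_a\dim(F/F_{a-1}).
\]
Lemma~\ref{lem:iso} in the appendix gives $\E\dim T^{(a)}(B_\beta)\le\sigma_a^\kappa d_a$. The dimension in (c) is the sum of $\dim T^{(a)}(B_\beta)$ over the $a$ with $\sigma_a\le x$.
\end{IEEEproof}

\subsection{The Logarithmic Bound}

By Lemma~\ref{lem:cover}, the master's space $\cZ$ contains vectors supported on the sets $A_j$. The other helpers supplied these vectors without knowing $A_j$, so $\cZ$ must contain similar vectors for a fresh random set. Lemma~\ref{lem:filt} measures how quickly such vectors become more plentiful as the set grows, and the area identity turns this into a bound on $\dim\cZ$.

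\begin{thm}\label{thm:main}
In the independent model, every linear scheme without feedback, with failure probability $\epsilon$ and $C_{EH}\le C$, satisfies
\[
C_{HM}+\epsilon\ \ge\ (1-\epsilon)^2\Big(1-\frac1C\Big)\frac{n_e\ln(1/\beta)}{\ln C}.
\]
\end{thm}

\begin{IEEEproof}
Fix $u\in(\beta,1)$, with $u^\kappa=\beta$, and fix an edge node $i$. For each erasure matrix, consider the increasing families
\[
S(B)=T_i(\cZ,B),\qquad S_j(B)=T_i(\cZ_j,B)\subseteq S(B)\cap U_{ij}
\]
in $V$. By Lemma~\ref{lem:filt}(b), $F_{S_j}(x)\subseteq F_S(x)$. When the scheme succeeds, Lemma~\ref{lem:cover} therefore gives
\[
p-\dim F_S(x)\le\sum_j\mathbf 1[i\in A_j]\,\dim\frac{S_j(A_j)+F_{S_j}(x)}{F_{S_j}(x)} .
\]
When it fails, the left side is at most $p$.

To average the $j$-th term, condition on $(A_l)_{l\ne j}$. This fixes $S_j$ and its filtration, while $A_j$ is still distributed as $B_\beta$. Also, $S_j(A_j)$ is independent of the event $i\in A_j$. Lemma~\ref{lem:filt}(c) yields
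\[
\E\dim F_S(x)\ge(1-\epsilon)p-\beta\sum_j\E\sum_{\mu\in M(S_j),\ \mu\le x}\mu^\kappa .
\]
Let $\nu>0$ and integrate over $0\le x\le\lambda$, where $\lambda=(1+1/\kappa)\nu$. A slope $\mu$ contributes $\mu^\kappa\max\{\lambda-\mu,0\}$ to the integral of the last sum. This is largest at $\mu=\nu$, where it equals $\nu^{\kappa+1}/\kappa$. By Lemma~\ref{lem:filt}(a), at most $b_{ij}$ slopes of $S_j$ are nonzero, and
\[
\E\dim T_i(\cZ,B_u)\ge\Big(1+\frac1\kappa\Big)\nu(1-\epsilon)p-\frac{\beta\nu^{\kappa+1}}\kappa\sum_jb_{ij}.
\]
Sum over $i$, use $\sum_{i,j}b_{ij}\le Cn_ep$, and choose $\nu^\kappa=(1-\epsilon)/(\beta C)$. We obtain
\[
\sum_i\E\dim T_i(\cZ,B_u)\ge n_ep(1-\epsilon)\nu\ge n_ep(1-\epsilon)^2(\beta C)^{-1/\kappa}.
\]
Finally, apply \eqref{eq:area} with $v=\beta$ and substitute $u=\beta^y$, so that $y=1/\kappa$:
\[
\E\dim\cZ\ge n_ep(1-\epsilon)^2\ln(1/\beta)\int_0^1C^{-y}\,dy .
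\]
The integral equals $(1-1/C)/\ln C$, and \eqref{eq:cost} completes the proof.
\end{IEEEproof}

\subsection{An Exact Bound for Schemes With a Fixed Span}

Say that a scheme has a \emph{fixed span with error $\epsilon$} if there is a subspace $\cW\supseteq\Delta$, not depending on the erasure matrix, such that $\sum_j\cY_j=\cW$ with probability at least $1-\epsilon$. The fixed-group scheme is an example, with $\cW$ spanned by the group sums.

\begin{thm}\label{thm:fixed}
In the independent model, every linear scheme without feedback that has a fixed span with error $\epsilon<1$ satisfies
\[
C_{EH}\ge(1-\epsilon)\,\beta^{-(1-\epsilon)n_e/C_{HM}} .
\]
\end{thm}

\begin{IEEEproof}
Let $w=\dim\cW$, so that $(1-\epsilon)w\le pC_{HM}$. Fix $u$ and $\kappa$ as before. Consider the families $S(B)=\cW[B]$ and $S_j(B)=(\cW\cap\cU_j)[B]$ in $\cW$. With probability at least $1-\epsilon$ we have $\cW=\sum_jS_j(A_j)$. Let $\mu_1,\ldots,\mu_w$ be the slopes of $S$, which are all positive. Lemma~\ref{lem:filt}(b) and (c) give
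\[
(1-\epsilon)\,|\{a:\mu_a\le x\}|=(1-\epsilon)\dim\frac{\cW}{F_S(x)}\le\sum_j\ \sum_{\mu\in M(S_j),\ 0<\mu\le x}\mu^\kappa .
\]
The function $f(x)=(1-x)x^{-\kappa}$ is decreasing on $(0,1]$, and $f(1)=0$. Integrating against $-f'(x)\,dx$ gives
\[
(1-\epsilon)\sum_a(1-\mu_a)\mu_a^{-\kappa}\le\sum_j\ \sum_{\mu\in M(S_j),\ \mu>0}(1-\mu)\le(1-u)\sum_{i,j}b_{ij},
\]
where the last step uses Lemma~\ref{lem:filt}(a) and \eqref{eq:area} for $Z=\cW\cap\cU_j$.

Since $\cW\supseteq\Delta$, we have $T_i(\cW,[n_e])=V$ for every $i$. By \eqref{eq:area}, $\sum_a(1-\mu_a)/(1-u)\to n_ep$ as $u\to1$. Choose a sequence $u\to1$ along which each $(1-\mu_a)/(1-u)$ has a limit $t_a$. Then $\mu_a^{-\kappa}\to\beta^{-t_a}$, and so
\[
\sum_at_a=n_ep,\qquad(1-\epsilon)\sum_at_a\beta^{-t_a}\le C_{EH}\,n_ep .
\]
The function $t\beta^{-t}$ is convex for $t\ge0$. Hence $C_{EH}\ge(1-\epsilon)\beta^{-n_ep/w}$, and the bound on $w$ gives the result.
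\end{IEEEproof}

\subsection{A Bound for Both Straggler Models}

Theorem~\ref{thm:main} is weak when $C$ is close to $1$. The next bound covers that range. It shows that the straggling links force linear dependencies among the spaces $\cU_j\cap\cZ$, and that a client code with little redundancy has few of these to offer.

\begin{thm}\label{thm:second}
Every linear scheme without feedback and with $C_{EH}\le C$ satisfies
\begin{align*}
C_{HM}+\epsilon&\ \ge\ \frac{(1-\epsilon)n_e\alpha/\beta-2\epsilon}{C-1}&&\text{in the independent model,}\\
C_{HM}&\ \ge\ \frac{s\,n_e}{(n_h-s+1)(C-1)}&&\text{in the bounded model.}
\end{align*}
\end{thm}

\begin{IEEEproof}
Put $\rho=(1-\epsilon)\alpha/\beta$ in the independent model. Put $\rho=s/(n_h-s+1)$ and $\epsilon=0$ in the bounded model.

\emph{Step 1: filtering the client codes.} Apply the slope construction to $h(Z)=\sum_j\dim(\cU_j\cap Z)$ on $\cV$. Let the chain be $\cF_0\subset\cdots\subset\cF_r$, with slopes $\sigma_a$ and multiplicities $d_a$. Then
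\begin{equation}\label{eq:moments}
\sum_ad_a=n_ep,\qquad\sum_a\sigma_ad_a=h(\cV)\le Cn_ep .
\end{equation}
The $\cU_j$ span $\cV$, because the scheme sometimes succeeds. Their images therefore span $\cV/\cF_{r-1}$, which gives $\sigma_r\ge1$.

Each $\cF_a$ is a direct sum of subspaces of the $n_e$ components. To see this, put $Z^\circ=\bigoplus_iT_i(Z,[i-1])$. By \eqref{eq:increment}, $\dim Z^\circ=\dim Z$. Also $(\cU_j\cap Z)^\circ\subseteq\cU_j\cap Z^\circ$, and so $h(Z^\circ)\ge h(Z)$. For a suitable $x$, the space $\cF_a$ is the smallest maximizer of $h(Z)-x\dim Z$. The space $\cF_a^\circ$ is a maximizer of the same dimension, and therefore equals $\cF_a$.

\emph{Step 2: changing one link.} Fix $l\in[r]$, and let a bar denote the image in $\bar\cV=\cV/\cF_{l-1}$. By Step~1, $\bar\cV=\bigoplus_i\bar V_i$, so the notations $Z[B]$ and $T_i$ apply there too. Put $\tau_{ij}=\dim T_i(\bar\cZ_j,A_j)$. This number does not depend on entry $(i,j)$ of the erasure matrix. When the scheme succeeds, the first statement of Lemma~\ref{lem:cover} gives $\sum_{j:\,i\in A_j}\tau_{ij}\ge\dim\bar V_i$. We claim that
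\begin{equation}\label{eq:flip}
\E\sum_{j:\,i\notin A_j}\tau_{ij}\ge\rho\dim\bar V_i .
\end{equation}
In the independent model, the left side equals $(\alpha/\beta)\,\E\sum_{j:\,i\in A_j}\tau_{ij}$, and the claim follows.

In the bounded model, let $\Omega_i$ be the set of matrices with $s-1$ ones in row $i$ and $s$ ones in every other row. The scheme succeeds on all of them. Clearing entry $(i,j)$ is a bijection from the matrices of $\Omega(s)$ with $i\notin A_j$ to those of $\Omega_i$ with $i\in A_j$, and it preserves $\tau_{ij}$. The claim follows because $|\Omega_i|/|\Omega(s)|=\binom{n_h}{s-1}/\binom{n_h}s=\rho$.

\emph{Step 3: counting dimensions.} Add the missing edge nodes to $A_j$ one at a time, and use \eqref{eq:increment} and the monotonicity of $T_i$. This gives the first inequality in
\[
\sum_{i\notin A_j}\tau_{ij}\le\dim\bar\cZ_j-\dim\bar\cZ_j[A_j]\le\dim(\bar\cU_j\cap\bar\cZ)-\dim\bar\cY_j .
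\]
The second holds because $\bar\cZ_j\cap\bar\cY_j\subseteq\bar\cZ_j[A_j]$ and $\bar\cZ_j+\bar\cY_j\subseteq\bar\cU_j\cap\bar\cZ$.

Let $z_a=\dim(\cZ\cap\cF_a)-\dim(\cZ\cap\cF_{a-1})$. By \eqref{eq:HN},
\[
\sum_j\dim(\bar\cU_j\cap\bar\cZ)=h(\cZ+\cF_{l-1})-h(\cF_{l-1})\le\sum_{a\ge l}\sigma_az_a .
\]
The sum $\sum_j\dim\bar\cY_j$ is at least $\dim\bar\cZ=\sum_{a\ge l}z_a$ on success, and at least $\dim\bar\cZ-p$ on failure. Combining these facts with \eqref{eq:flip}, we get
\begin{equation}\label{eq:tail}
\rho\sum_{a\ge l}d_a\le\sum_{a\ge l}(\sigma_a-1)\E z_a+\epsilon p,\qquad l\in[r].
\end{equation}

\emph{Step 4: combining the inequalities.} Put $c=C-1$, $\omega_0=0$ and $\omega_a=\max\{0,\,2c-(\sigma_a-1)\}/c^2$ for $a\in[r]$. These weights are nondecreasing, and they satisfy $\omega_r\le2/c$ and $\omega_a(\sigma_a-1)\le1$. By \eqref{eq:moments}, $\sum_a\omega_ad_a\ge n_ep/c$. Multiply \eqref{eq:tail} by $\omega_l-\omega_{l-1}$ and sum over $l$ to obtain
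\[
\frac{\rho\,n_ep}c\le\E\dim\cZ+\frac{2\epsilon p}c .
\]
Both bounds now follow from \eqref{eq:cost}.
\end{IEEEproof}

\begin{note}
Over $\mathbb R$, Theorems~\ref{thm:main} and~\ref{thm:second} also hold for schemes whose client codes, helper maps and decoders are differentiable. Replace each map by its derivative at the point reached when all gradients are zero. The result is a linear scheme without feedback with the same costs. By the chain rule, it succeeds on every erasure matrix on which the original scheme computes the sum. This use of derivatives goes back to Abelson \cite{Abelson}.
\end{note}

\section{The Tradeoff Between $C_{EH}$ and $C_{HM}$}

\subsection{The Independent Model}

Fix $\beta$. A vanishing failure probability requires $\liminf C_{EH}\ge1/\beta$, since each edge node must deliver at least $p$ symbols. For $C\ge1/\beta$, let $\theta(C)$ be the infimum of $\limsup C_{HM}/n_e$ over sequences of linear schemes without feedback such that $n_e\to\infty$, $\epsilon\to0$ and $\limsup C_{EH}\le C$. The parameters $n_h$, $p$ and $\F$ are unrestricted. Let
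\[
C^*(m)=\inf\{C\ge1/\beta:\theta(C)\le1/m\}
\]
be the edge cost of an $m$-fold saving at the helpers.

\begin{thm}\label{thm:tradeoff}
For linear schemes without feedback in the independent model, the following hold.
\begin{enumerate}
\item[(a)] Let $C\ge1/\beta$ and $\gamma=\ln C/\ln(1/\beta)$. Then
\[
\frac{0.6}\gamma\ \le\ \frac1\gamma\max\Big\{1-\frac1C,\ \frac{\ln C}{C-1}\Big\}\ \le\ \theta(C)\ \le\ \frac1{\lfloor\gamma\rfloor}\ \le\ \frac2\gamma .
\]
\item[(b)] $\theta(1/\beta)=1$, and $\theta(C)\sim\ln(1/\beta)/\ln C$ as $C\to\infty$.
\item[(c)] For integers $m\ge1$, we have $\beta^{-m}/e\le C^*(m)\le\beta^{-m}$. Moreover, $C^*(m)\sim\beta^{-m}$ as $m\to\infty$.
\item[(d)] If only schemes having a fixed span with vanishing error are allowed, then $C^*(m)=\beta^{-m}$ for every integer $m\ge1$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{thm:scheme}(a) with $\eta\to0$ and $\eta^2n_h/\ln n_e\to\infty$, taking $m=\lfloor\gamma\rfloor$ for (a). The lower bounds in (a) follow from Theorems~\ref{thm:main} and~\ref{thm:second}, since $\alpha/\beta\ge\ln(1/\beta)$. The first entry of the maximum is at least $0.6$ for $C\ge2.5$, and the second is at least $0.6$ for $C\le2.5$.

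In (b), Theorem~\ref{thm:second} gives $\theta(1/\beta)\ge1$, and the rest follows from (a).

For (c), suppose $\theta(C)\le1/m$. Theorem~\ref{thm:main} gives $\beta^{-m}\le C\cdot C^{1/(C-1)}$. The last factor is at most $e$, and it tends to $1$ as $C\to\infty$.

The lower bound in (d) is Theorem~\ref{thm:fixed}.
\end{IEEEproof}

\subsection{Illustration in the Bounded Model}

At $C_{EH}=n_h/(n_h-ms)$, Theorem~\ref{thm:second} gives $C_{HM}\ge n_e/(mC_{EH})$, while Theorem~\ref{thm:scheme}(b) achieves $C_{HM}\le n_eC_{EH}/m$. The fixed-group scheme is thus within a factor $C_{EH}^2$ of the best linear scheme without feedback.

Consider the parameters $(n_e,n_h,s)=(2048,16,5)$ used in \cite{ST}. Groups of size $1$ and $2$ give the cost pairs $(16/11,\,2048)$ and $(8/3,\,1290.7)$. Using size $2$ on $45\%$ of the gradient coordinates and size $1$ on the rest gives $C_{EH}=2$. The helper costs at this edge cost compare as follows.

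\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Scheme or bound at $C_{EH}=2$ & Feedback & $C_{HM}$\\ \hline
Pyramid scheme \cite{ST} & yes & $1925.5$\\
Fixed-group scheme & no & $1707.2$\\
Every linear scheme (Theorem~\ref{thm:second}) & no & $\ge853.3$\\
Layered scheme \cite{KTS} with $\nu=5$ & yes & $\le252$\\ \hline
\end{tabular}
\end{center}

The two entries without feedback grow in proportion to $n_e$, and the last entry does not grow at all.

\section{Nonlinear Schemes Near the Minimum Edge Cost}

Now let $\F$ be finite, and let the gradients be independent and uniform. The client codes, helper maps and decoder may be arbitrary deterministic functions. In this section $\epsilon$ is the probability, over gradients and erasures, that the master's output is wrong. We write $h_2$ for the binary entropy function.

\begin{thm}\label{thm:nonlinear}
Consider any such scheme without feedback in the independent model. Put $\epsilon'=\epsilon+h_2(\epsilon)$ and $\delta=\beta C_{EH}-1+\epsilon'$. For every $\lambda\in(0,\beta]$,
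\[
1+(1-\lambda)C_{HM}\ \ge\ \frac{\alpha n_e}\beta\Big[(1-\epsilon')\lambda-\Big(1+\frac{\lambda^2}{1-\lambda}\Big)\delta\Big].
\]
\end{thm}

Fix $\beta$, and let $n_e\to\infty$ and $\epsilon\to0$. The choice $\lambda=\beta$ shows that $C_{EH}\to1/\beta$ forces $C_{HM}\ge(1-o(1))n_e$, which is the cost of forwarding. If $\beta\ge1/2$, the choice $\lambda=1/2$ gives $C_{HM}/n_e\ge(\alpha/\beta)(4-3\beta C_{EH})-o(1)$.

\begin{IEEEproof}
Put each helper in a set $J$ independently with probability $\lambda$. Entropies are measured in units of $p\log|\F|$. They are computed for fixed $J$ and a fixed erasure matrix, and then averaged. Fano's inequality gives $\Hs(\underline g_D\mid\underline v_1,\ldots,\underline v_{n_h})\le\epsilon'$.

We use the following fact twice. For random variables $(\xi_j)$ and $Q$, the function $x\mapsto\E\,\Hs((\xi_j)_{j\in B_x}\mid Q)$ is concave and vanishes at $0$. Indeed, its derivative $\sum_j\E\,\Hs(\xi_j\mid(\xi_l)_{l\in B_x\setminus\{j\}},Q)$ is nonincreasing.

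Let $R_i=\{j:i\in A_j\}$, $C_i=\sum_jb_{ij}/p$ and $\delta_i=\beta C_i-1+\epsilon'$. Define
\[
X_i=(\underline c_{i,j})_{j\in J\cap R_i},\qquad X_i^+=(\underline c_{i,j})_{j\in J},\qquad Z=(\underline g_D,(\underline v_j)_{j\notin J}).
\]
Write $X=(X_i)_i$, and let $X_{-i}$ be $X$ without its $i$-th entry. The $X_i^+$ are independent given $X$, so
\begin{equation}\label{eq:ent}
1+(1-\lambda)C_{HM}\ge\Hs(Z)\ge\sum_i\big[\Hs(X_i^+\mid X)-\Hs(X_i^+\mid X,Z)\big].
\end{equation}

For the first term, put $\phi_i(x)=\E\,\Hs((\underline c_{i,j})_{j\in B_x})\le C_ix$. The symbols delivered from $E_i$, together with the other gradients, determine all the helpers' messages. Hence $\phi_i(\beta)\ge1-\epsilon'$. Since $\beta\lambda<\lambda\le\beta$, concavity gives
\begin{equation}\label{eq:first}
\Hs(X_i^+\mid X)=\phi_i(\lambda)-\phi_i(\beta\lambda)\ge\frac{\alpha\lambda}{\beta(1-\lambda)}(1-\epsilon'-\beta\lambda C_i)=\frac\alpha\beta\Big[(1-\epsilon')\lambda-\frac{\lambda^2\delta_i}{1-\lambda}\Big].
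\end{equation}

For the second term, note that $X$ determines the messages of the helpers in $J$. Therefore
\begin{align*}
\Is(Z;X_i\mid X_{-i})&\ge\Hs\big(\underline g_D\mid X_{-i},(\underline v_j)_{j\notin J}\big)-\epsilon'\\
&\ge\Hs\big(\underline g_i\mid(\underline c_{i,j})_{j\in R_i\setminus J}\big)-\epsilon'\ \ge\ 1-\beta(1-\lambda)C_i-\epsilon' .
\end{align*}
As $\Hs(X_i)\le\beta\lambda C_i$, we get $\Hs(X_i\mid X_{-i},Z)\le\delta_i$.

There is no feedback, so $(X_{-i},Z)$ does not depend on which links from $E_i$ to $J$ deliver. We may therefore apply the concavity fact with $Q=(X_{-i},Z)$. It gives $\Hs(X_i^+\mid X_{-i},Z)\le\Hs(X_i\mid X_{-i},Z)/\beta$. Subtracting $\Hs(X_i\mid X_{-i},Z)$ from both sides, we find $\Hs(X_i^+\mid X,Z)\le(\alpha/\beta)\delta_i$.

Substitute this and \eqref{eq:first} in \eqref{eq:ent}. The average of the $\delta_i$ is $\delta$, and the theorem follows.
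\end{IEEEproof}

\appendices
\section{An Inequality for Increasing Families of Subspaces\label{app}}

\begin{lem}\label{lem:iso}
Let $W$ be a $d$-dimensional space over any field, and let $T$ be an increasing family of subspaces of $W$ indexed by the subsets of $[n]$. Let $0<u<1$, $\kappa>1$ and $\mu\ge0$. If
\[
\E\dim(T(B_u)\cap F)\le\mu\dim F\quad\text{for every subspace }F\subseteq W,
\]
then $\E\dim T(B_{u^\kappa})\le\mu^\kappa d$.
\end{lem}

For $d=1$ this is the classical inequality for increasing events. The proof follows the usual induction on coordinates, with a stronger hypothesis that can be carried through it.

\begin{IEEEproof}
A \emph{weighted basis} is a basis $e_1,\ldots,e_d$ of $W$ together with weights $w\in[0,\infty)^d$. For a subspace $S$, put
\[
G_w(y)=\operatorname{span}\{e_a:w_a>y\},\qquad\langle S,w\rangle=\int_0^\infty\dim(S\cap G_w(y))\,dy .
\]
Both $\langle S,w\rangle$ and the multiset of weights depend only on the filtration $G_w$.

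Given an ordering of the basis, call $a$ a \emph{pivot} of $S$ if it is the last nonzero position of some vector of $S$. The set $P(S)$ of pivots has size $\dim S$ and is increasing in $S$. For $I\subseteq[d]$, the pivots of $S\cap\operatorname{span}\{e_a:a\in I\}$ lie in $P(S)\cap I$. They are all of $P(S)\cap I$ if $I$ is an initial segment of the ordering. Consequently,
\begin{equation}\label{eq:pivot}
\langle S,w\rangle\le\sum_{a\in P(S)}w_a,
\end{equation}
with equality if the weights are nonincreasing along the ordering.

Let $\kappa'=\kappa/(\kappa-1)$ and $D=\E\dim T(B_{u^\kappa})$. We claim that for every increasing family $T$ there is a weighted basis with
\begin{equation}\label{eq:claim}
\|w\|_{\kappa'}\le1,\qquad\E\langle T(B_u),w\rangle\ge D^{1/\kappa}.
\end{equation}
This proves the lemma, because the hypothesis and H\"older's inequality give $\E\langle T(B_u),w\rangle\le\mu\sum_aw_a\le\mu d^{1/\kappa}$.

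We prove \eqref{eq:claim} by induction on $n$. If $n=0$, then $T$ is a single subspace of dimension $D$. Give weight $D^{-1/\kappa'}$ to each vector in a basis of it, and complete the basis with vectors of weight zero.

For $n\ge1$ and $B\subseteq[n-1]$, put $T^0(B)=T(B)$ and $T^1(B)=T(B\cup\{n\})$. Let $D_0,D_1$ be the corresponding expectations, so that $D=u^\kappa D_1+(1-u^\kappa)D_0$. By induction there are weighted bases, with weights $w^0$ and $w^1$, satisfying \eqref{eq:claim} for $T^0$ and $T^1$. For any two chains of subspaces of a finite-dimensional space, there is a basis such that each member of either chain is spanned by part of it. We may therefore assume that $w^0$ and $w^1$ are weights on the same basis.

Take any probability distribution on orderings of this basis, and draw an ordering from it independently of $B_u$. For $b\in\{0,1\}$, let $x^b_a$ be the probability that $a$ is a pivot of $T^b(B_u)$. Since $T^0(B)\subseteq T^1(B)$, we have $0\le x^0_a\le x^1_a$. By H\"older's inequality, \eqref{eq:pivot} and the induction hypothesis,
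\[
\|x^b\|_\kappa\ge x^b\cdot w^b\ge D_b^{1/\kappa}.
\]
The probability that $a$ is a pivot of $T(B_u)$ is $x_a=ux_a^1+(1-u)x_a^0$. The intervals $[x_a^0,x_a]$ and $[ux_a^0,ux_a^1]$ have the same length, and $x_a^0\ge ux_a^0$. Convexity of $t^\kappa$ therefore gives
\[
x_a^\kappa-(x_a^0)^\kappa\ge u^\kappa\big((x_a^1)^\kappa-(x_a^0)^\kappa\big).
\]
Summing over $a$, we obtain $\|x\|_\kappa^\kappa\ge u^\kappa D_1+(1-u^\kappa)D_0=D$.

As the distribution on orderings varies, $x$ ranges over a polytope $K\subseteq[0,1]^d$. By the minimax theorem,
\[
\max_{w\ge0,\ \|w\|_{\kappa'}\le1}\ \min_{x\in K}\ x\cdot w=\min_{x\in K}\|x\|_\kappa\ge D^{1/\kappa}.
\]
Take a maximizing $w$, and let $x\in K$ come from a single ordering along which $w$ is nonincreasing. Equality then holds in \eqref{eq:pivot}, so $\E\langle T(B_u),w\rangle=x\cdot w\ge D^{1/\kappa}$. This proves \eqref{eq:claim}.
\end{IEEEproof}

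\end{document}
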